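# RETRIEVAL IS A WINDOW: SGD-TRAINED NETWORKS RETURN TO TASK LEARNING AT LONG CONTEXTS ON MARKOVIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On long prompts, the Bayes predictor for $K$ pretraining Markov chains retrieves one of those chains. Trained transformers have been observed to move back toward learning from the prompt instead. We prove that training produces this reversal in a network with fixed attention and a wide ReLU decoder. The network is trained on all context lengths at once, by polynomially many steps of SGD with weight decay. For binary chains, its behavior on a new prompt of length $n$ is governed by $n/K$ and by $\beta\asymp(\lambda TK^{3/2})^{-1}$, where $\lambda$ is the weight decay and $T$ is the training length. For large $\beta$, it learns when $n/K\ll1$, retrieves when $1\ll n/K\ll\log\beta$, and learns again when $n/K\gg\log^4\beta$. If near-duplicate tasks are removed, the second transition occurs exactly at the order $\log\beta$. No predictor with comparable pretraining loss can leave Bayes at a smaller order. The results hold for every fixed number of states.

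## 1 INTRODUCTION

A pretrained sequence model can use its prompt to identify a task stored in its weights (*task retrieval*) or to estimate a new rule (*task learning*) (Pan et al., 2023; Lin & Lee, 2024). Finite mixtures of Markov chains make the two modes of in-context learning easy to compare (Park et al., 2025).

Our starting point is Anonymous (2027). For $K$ random binary chains, that paper proves that the finite-prior Bayes predictor learns at small $n/K$ and retrieves at large $n/K$. It also proves that a transformer with small excess risk follows this predictor when $n/K\lesssim1/\log n$. At larger ratios, its experiments show transformers shifting back toward learning while Bayes becomes more retrieval-like. The authors suggest that long test prompts are poorly covered by pretraining, and they leave training dynamics and larger task families open.

Poor coverage only says that the loss stops constraining the model. It does not say what a trained model does on the uncovered prompts. We determine this for the encoder–pool–decoder circuit that Gibson et al. (2026) found in transformers that retrieve Markov chains.

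**Our contributions.**

- **A phase diagram for a trained network.** One SGD-trained network passes from learning to retrieval and back to learning as the prompt grows (Theorem 3.3). No bound on its loss is assumed, and neither rule is built into the decoder.
- **The range of validity of the Bayesian description.** Every predictor with small excess risk follows Bayes up to a logarithmic horizon, which lies inside the retrieval regime (Theorem 3.2). The trained network shows that the order of this horizon is optimal.
- **Learning without underfitting.** Over a long range of lengths, the network is essentially Bayes optimal on pretraining tasks while it learns unseen tasks.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_i$ for basis vectors, and $B(y,r)$ for balls. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed quantities $S,\eta,\mu,a$ below. All limits are as $K\to\infty$. We use $O_P$ and $o_P$ as usual, and $X\asymp_P\delta$ means that $X/\delta$ and $\delta/X$ are both $O_P(1)$.

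## 2 PROBLEM SETUP

**Markov chain model.** Fix $S\ge2$ and $\eta\in(0,1/S)$. Let $\Theta$ be the set of $S\times S$ stochastic matrices with all entries at least $\eta$. Its dimension is $d=S(S-1)$, and $\theta_i$ denotes row $i$ of $\theta$. A prompt $s=s_{0:n}$ starts from a fixed positive distribution $\mu$ and makes $n$ transitions. Its probability under $\theta$ is $P_\theta(s)$. The typical spacing of $K$ random tasks is
$$\delta:=K^{-1/d}.$$

**Definition 2.1.** *Draw $\theta^1,\dots,\theta^K$ independently from $\mathrm{Unif}(\Theta)$. The **independent library** keeps every draw. The **deduplicated library** scans the draws in order and discards any draw within distance $a\delta$ of one already kept. Here $a\in(0,1/2]$ is fixed and may be arbitrarily small.*

A training sequence $s_{0:T}$ is generated by a uniformly chosen member of the library. Statements apply to both libraries unless we say otherwise.

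**Network.** Each adjacent pair of tokens is embedded, and the embeddings are averaged:
$$z=\frac1n\sum_{t=1}^n\varphi(s_{t-1},s_t).$$
Here $\varphi(i,j)$ is the orthogonal projection of $e_ie_j^\top$ onto the *balanced* matrices, meaning those whose row-sum and column-sum vectors coincide. This fixed map idealizes a previous-token head followed by a uniform attention head. The decoder receives $z$, the label $b=(s_0,s_n)$, and the position:
$$v=\frac{(z/|z|,\ e_b,\ e_n)}{\sqrt3},\qquad F_W(v)=\frac1{\sqrt m}\sum_{j=1}^m\xi_j\,\mathrm{ReLU}(\langle w_j,v\rangle),\qquad f_W=\mathrm{softmax}(F_W).$$
The weights that multiply $e_n$ form a learned absolute positional embedding.

The width $m$ is even. For $j\le m/2$, draw $w_j\sim\mathcal N(0,I)$ and $\xi_j\sim\mathrm{Unif}\{\pm1\}^S$ independently, and set $(w_{j+m/2},\xi_{j+m/2})=(w_j,-\xi_j)$. The initial logits are then zero. We train $W=(w_j)$ and keep the $\xi_j$ fixed.

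**Pretraining.** Each step uses a fresh training sequence:
$$W_{t+1}=(1-\gamma\lambda)W_t+\frac{\gamma}{T-\hat T}\sum_{n=\hat T}^{T-1}\nabla_W\log f_{W_t}(s_{0:n})_{s_{n+1}}.$$
We take $\gamma=\lambda^3/K^2$ and stop after $t_*=\lceil4\log(K/\lambda)/(\gamma\lambda)\rceil$ steps. The resulting predictor is $f_{\rm SGD}$. Put $\Lambda:=\lambda(T-\hat T)/2$.

**Assumption 2.2.** *The width satisfies $m\ge K^{C}$ for a sufficiently large constant $C$, and*
$$K^a\le\hat T\le T/2,\qquad K^a\delta^{-2}\le T\le K^{1/a},\qquad K^{-1/a}\le\Lambda\le K^{-a}\delta^2 .$$

Thus all resources are polynomial in $K$, and the training lengths extend past $\delta^{-2}$. The upper bound on $\Lambda$ lets the decoder fit a smooth rule to accuracy $o(\delta)$. This assumption is in force throughout.

**In-context evaluation.** We draw a new task $\theta\sim\mathrm{Unif}(\Theta)$ and a prompt $s\sim P_\theta$ of length $n=n(K)\in[\hat T,T)$. Probabilities refer jointly to this draw, the library, the initialization and the training data.

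## 3 MAIN RESULTS

Section 3.1 introduces the benchmarks. Section 3.2 treats arbitrary predictors, and Section 3.3 treats the trained network.

### 3.1 Preliminary Setup

Let $\rho_K$ and $\rho_{\rm unif}$ be the averages of $P_\theta$ over the library and over $\Theta$. The Bayes predictors $f_K^*$ and $f^*_{\rm unif}$ are the corresponding posterior means of $\theta_{s_n}$. The learning benchmark is $f^*_{\rm unif}$. The retrieval benchmark $f_{\rm ret}$ is row $s_n$ of the most likely library task. The excess pretraining risk of $f$ at length $n$ is
$$\epsilon_n(f):=\mathbb E_{s\sim\rho_K}\mathrm{KL}\big(f_K^*(s)\,\|\,f(s)\big).$$
The two scaling variables are
$$x:=n\delta^2=\frac n{K^{2/d}},\qquad\beta:=\frac{\delta^{d+1}}\Lambda\asymp\frac1{\lambda TK^{1+1/d}}.$$
For binary chains, $x=n/K$. The next lemma adapts Theorem 3.3 of Anonymous (2027) to our setting. It is proved in Section C.3.

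**Lemma 3.1.** *(i) At every length, $|f^*_{\rm unif}-\theta_{s_n}|=O_P(n^{-1/2})$.*

*(ii) If $x\to\infty$, then $|f_K^*-f_{\rm ret}|=o_P(\delta)$ and $|f_{\rm ret}-f^*_{\rm unif}|\asymp_P\delta$.*

*(iii) If $x\to0$ and the library is independent, then $|f_K^*-f^*_{\rm unif}|=O_P(\delta x^{(d-2)/4})=o_P(n^{-1/2})$.*

By (ii), retrieval and learning are a distance of order $\delta$ apart on long prompts. Telling them apart therefore requires accuracy $o(\delta)$.

### 3.2 How Far Does a Small Loss Force Bayesian Behavior?

**Theorem 3.2.** *Let $f$ be any predictor, possibly random and dependent on the library, that is independent of the test draw. Suppose that $\epsilon_n(f)=O_P(\delta^2/\beta')$ with $\beta'\to\infty$. If $x=o(\log\beta')$, then $|f-f_K^*|=o_P(\delta)$.*

The proof is in Section C.2. For binary chains with excess risk $\epsilon\ll1/K$, the range is
$$n\ll K\log\frac1{K\epsilon}.$$
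Theorem 3.4 of Anonymous (2027) gives a mean-square bound for $n\lesssim K/\log n$. Our conclusion is in probability, but it covers lengths at which Bayes retrieves.

### 3.3 What Does the Trained Network Do Beyond That Length?

Put $\ell:=\log(3+\beta)$. Let $x_*:=\ell$ for the deduplicated library and $x_*:=\ell^4$ for the independent library.

**Theorem 3.3.** *Under Assumption 2.2, the following statements hold.*

*(i) **Bayesian phase.** If $\beta\to\infty$, then $\epsilon_n(f_{\rm SGD})=O_P(\delta^2\ell^{d+2}/\beta)$ at every length. If also $x=o(\log\beta)$, then*
$$|f_{\rm SGD}-f_K^*|=o_P(\delta).$$

*(ii) **Return to learning.** If $x/x_*\to\infty$, then*
$$|f_{\rm SGD}-f^*_{\rm unif}|=O_P\Big(\delta\big[(x_*/x)^{1/4}+K^{-a/16}\big]\Big)=o_P(\delta),\qquad|f_{\rm SGD}-f_K^*|\asymp_P\delta .$$

*(iii) **No underfitting.** If $x/x_*\to\infty$ and $x\le\beta$, then $\epsilon_n(f_{\rm SGD})=o_P(1/n)$.*

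The proof is in Appendix D. Together with Lemma 3.1, the theorem gives the following diagram when $\beta\to\infty$.

| Prompt length | Finite-prior Bayes | Trained network |
|---|---|---|
| $x\ll1$ | learning | learning |
| $1\ll x\ll\log\beta$ | retrieval | retrieval |
| $x\gg x_*$ | retrieval | **learning** |

The first row is for the independent library and is meant in the sense of Lemma 3.1(iii). For $S=2$ its error is $O_P(K^{-1/2})$, as in Anonymous (2027).

- **Sharpness.** For the deduplicated library, the last two rows meet at $x\asymp\log\beta$. Hence the order of the horizon in Theorem 3.2 cannot be increased.
- **Task diversity.** If $\beta$ stays bounded, the network learns whenever $x\to\infty$, which is the entire retrieval regime of Bayes. So the retrieval window opens at $K\asymp(\lambda T)^{-d/(d+1)}$.
- **Both modes at one length.** In (iii), the network is within $o_P(n^{-1/2})$ of Bayes on pretraining tasks, which is below the sampling error of the prompt. On unseen tasks of the same length, it learns.
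- **Mechanism.** The loss fixes the decoder only within distance $r\approx\sqrt{\ell/n}$ of the training tasks. The learning rule already takes the right value at each task, and flattening it on such a ball costs $O(r)$ in squared norm. Moving away from it by $\delta$ between the tasks costs at least order $\delta$ per task. When $r\ll\delta$, weight decay selects the local correction.

**Takeaway:** For the Bayes predictor, retrieval is the long-context limit. For the trained network, retrieval on unseen tasks is confined to a window whose endpoints differ by at most a polylogarithmic factor.

## 4 COMPARISON WITH REPORTED EXPERIMENTS

We run no new experiments. Anonymous (2027) reports averages of two diagnostics, and Theorem 3.3 determines their values on a typical prompt.

**Alignment score.** The per-prompt version of the score in their Figure 3 is
$$\frac{|f-f^*_{\rm unif}|-|f-f_{\rm ret}|}{|f-f^*_{\rm unif}|+|f-f_{\rm ret}|}.$$
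For Bayes, it tends to $+1$ in probability whenever $x\to\infty$. For $f_{\rm SGD}$, it tends to $+1$ when $1\ll x\ll\log\beta$ and to $-1$ when $x\gg x_*$. This agrees with the direction of the reported reversal.

**Preference shift.** When $x\gg x_*$, the integrand of their $\Delta_{\rm pref}$ equals $(2+o_P(1))|f_{\rm ret}-f^*_{\rm unif}|^2$. Its sign is positive, as in their Figure 4.

## 5 CONCLUSION

We proved that SGD with weight decay yields a predictor that follows Bayes up to a logarithmic horizon and then returns to task learning. The result has three main limitations. Attention is fixed and the decoder is in the lazy regime, so fully trained transformers are covered only by Theorem 3.2. The proof uses absolute positional embeddings. For independent libraries, the range $\log\beta\lesssim x\lesssim\log^4\beta$ remains open.

# Appendices

We first fix coordinates. Let $\mathbb V$ be the $d$-dimensional affine space of balanced matrices whose entries sum to one. Every pooled vector $z$ lies in the convex hull $\Omega\subset\mathbb V$ of the $\varphi(i,j)$. The matrix of transition counts is
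$$N=nz+o_b,\qquad o_b=\frac{u\mathbf1^\top-\mathbf1u^\top}{2S},\quad u=e_{s_0}-e_{s_n}.$$

If $\pi$ is the stationary law of $\theta$, put $\zeta(\theta)_{ij}=\pi_i\theta_{ij}$. This is a diffeomorphism from the positive stochastic matrices onto the positive elements of $\mathbb V$. Its inverse is row normalization, $z\mapsto\hat\theta(z)$. The image
$$Z=\zeta(\Theta)=\Big\{z\in\mathbb V:\ z_{ij}\ge\eta\textstyle\sum_lz_{il}\ \text{ for all }i,j\Big\}$$
is a convex body in the interior of $\Omega$. The points $z_k=\zeta(\theta^k)$ are drawn from a density bounded above and below on $Z$. By convexity, $B(y,h)\cap Z$ contains a ball of radius $ch$ whenever $y\in Z$ and $h\le1$.

Fix a compact convex neighborhood $Z'$ of $Z$ consisting of positive matrices. For $z\in Z'$ and $\theta\in\Theta$, the likelihood, as a function of $\theta$, satisfies
$$P_\theta(s)\propto e^{-nD(z,\theta)+\langle o_b,\log\theta\rangle},\qquad D(z,\theta):=\langle z,\log\hat\theta(z)-\log\theta\rangle\asymp|z-\zeta(\theta)|^2. \tag{1}$$
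The last relation holds because $D$ is a weighted sum of KL divergences between rows bounded away from zero. The term $\langle o_b,\log\theta\rangle$ is bounded.

For a positive probability vector $f$, let $\mathrm{lg}f$ be $\log f$ minus its coordinate mean. Define the smooth learning rule $F^\circ(z,b)=\mathrm{lg}\,\hat\theta(z)_{s_n}$ on $Z'$. Extend it smoothly to $\mathbb V$ with zero coordinate sum, and put $f^\circ=\mathrm{softmax}(F^\circ)$. For logits $F$, we abbreviate $\epsilon_n(\mathrm{softmax}F)$ to $\epsilon_n(F)$.

## A RELATED WORK

**Retrieval and learning.** Raventós et al. (2023) and Park et al. (2025) document departures from the finite-prior Bayes predictor. Lin & Lee (2024) obtain retrieval followed by learning for a Bayes predictor whose Gaussian-mixture prior has full support. Our prior is finite, so the return to learning is caused by training. Gibson et al. (2026) identify the circuit that we analyze. Turnbull & Simon (2026) use an approximate kernel eigensystem to explain generalization in in-context regression as a low-degree truncation of the memorizing solution. Their transition is in sample size, whereas ours is in prompt length within one trained model.

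**Diffusion models.** The closest ideas concern denoisers, where the noise variance plays the role of $1/n$. Dodson et al. (2026) observe that memorization peaks at intermediate noise. They explain this by coverage and posterior concentration, leaving the behavior off the covered set to inductive bias. Zeno et al. (2023) describe minimum-norm shallow denoisers at low noise, and Favero et al. (2025) give kernel scaling arguments for the memorization time. Latourelle-Vigeant et al. (2026) prove that kernel denoisers fit their objective by localized bumps long before they memorize. They take the dimension proportional to the sample size and train a separate model at each noise level. We share the picture of localized corrections. Our contribution is to locate both ends of the retrieval window for a single finite network trained across all lengths.

**Techniques.** Lemma B.1 is a lazy-training argument (Jacot et al., 2018; Chizat et al., 2019), with weight decay handled through homogeneity as in Lewkowycz & Gur-Ari (2020). The coefficient comparison in Lemma B.2 follows Chen & Xu (2021). The change of measure in Section C.2 is that of Proposition D.2 in Anonymous (2027). Lemma E.1 is a sampling inequality of the kind in Narcowich et al. (2005).

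## B THE ARCHITECTURE AND ITS TANGENT KERNEL

For unit vectors $v,v'$ and $w\sim\mathcal N(0,I)$, we have $\langle v,v'\rangle\,\mathbb P(\langle w,v\rangle>0,\langle w,v'\rangle>0)=\kappa(\langle v,v'\rangle)$, where
$$\kappa(t)=\frac{t(\pi-\arccos t)}{2\pi}=\frac t4+\frac{t\arcsin t}{2\pi}.$$
Let $\|\cdot\|_\kappa$ be the norm of its reproducing kernel Hilbert space (RKHS) of $\mathbb R^S$-valued functions of $(z,b,n)$. Let $\hat F$ be the unique minimizer of
$$\sum_{n=\hat T}^{T-1}\epsilon_n(F)+\Lambda\|F\|_\kappa^2, \tag{2}$$
and put $\hat f=\mathrm{softmax}(\hat F)$.

**Lemma B.1.** *Over all prompts with lengths in $[\hat T,T)$, $\max|F_{W_{t_*}}-\hat F|=O_P(\lambda/K)$.*

*Proof.* Write $\mathrm{poly}$ for powers of $K$ whose exponents do not depend on $m$. The set $\mathcal V$ of inputs has size at most $\mathrm{poly}$, since an input is determined by its counts and label.

Put $\Delta_t=W_t-(1-\gamma\lambda)^tW_0$. The loss gradient of each neuron has norm $O(m^{-1/2})$. Hence each row of $\Delta_t$ has norm $O(1/(\lambda\sqrt m))$, and $|\Delta_t|\lesssim1/\lambda$. For $t\le t_*$ we also have $(1-\gamma\lambda)^t\ge1/\mathrm{poly}$. So neuron $j$ can change its activation on $v$ only if its initial preactivation is at most $\mathrm{poly}/\sqrt m$ in absolute value.

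Let $\Phi_t(v)$ be the Jacobian of $F_W(v)$ at $W_t$, and let $\Phi_t$ stack these over $\mathcal V$. Let $\Gamma$ be the Gram matrix of $\kappa I_S$ on $\mathcal V$. By Hoeffding's inequality and a union bound, the initialization has the following two properties with probability $1-o(1)$:

- For each $v$, the fraction of neurons that can change activation is at most $\mathrm{poly}/\sqrt m$.
- $\|\Phi_0\Phi_0^\top-\Gamma\|\le\mathrm{poly}/\sqrt m$.

Fix such an initialization and the library. Then $\|\Phi_t(v)-\Phi_0(v)\|\le\mathrm{poly}\cdot m^{-1/4}$. A neuron that has changed activation has preactivation $O(1/(\lambda\sqrt m))$, and $\Phi_0(v)W_0=F_{W_0}(v)=0$. Therefore $|F_{W_t}(v)-\Phi_0(v)\Delta_t|\le\mathrm{poly}/\sqrt m$.

Write $\Phi_0=(\Phi_0\Phi_0^\top)^{1/2}O$, where $O$ has orthonormal rows, and set $\Phi=\Gamma^{1/2}O$. Since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices, $\|\Phi-\Phi_0\|\le\mathrm{poly}\cdot m^{-1/4}$.

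It follows that $\Delta_t$ performs SGD on the $\lambda$-strongly convex function
$$\Delta\mapsto\frac1{T-\hat T}\sum_n\epsilon_n(\Phi\Delta)+\frac\lambda2|\Delta|^2,$$
with stochastic gradients of norm $O(1)$ and an additive gradient error of norm at most $\varsigma=\mathrm{poly}\cdot m^{-1/4}$. The minimizer $\Delta^*$ satisfies $|\Delta^*|\lesssim1/\lambda$. Since $\Phi\Phi^\top=\Gamma$, it also satisfies $\Phi\Delta^*=\hat F$ on $\mathcal V$. Expanding one step gives
$$\mathbb E|\Delta_{t+1}-\Delta^*|^2\le(1-\gamma\lambda)\,\mathbb E|\Delta_t-\Delta^*|^2+\gamma\varsigma^2/\lambda+C\gamma^2 .$$
Thus $\mathbb E|\Delta_{t_*}-\Delta^*|^2\lesssim(e^{-\gamma\lambda t_*}+\varsigma^2)/\lambda^2+\gamma/\lambda$. This is $O((\lambda/K)^2)$ once the exponent in $m\ge K^C$ is large enough, and the claim follows. □

Put $\sigma=(d+1)/2$. The next lemma splits the decoder into a smooth part shared by all lengths and a rough part for each length.

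**Lemma B.2.** *There are Hilbert spaces $\mathcal A,\mathcal H$ of functions of $(z,b)$, not depending on $K$, such that*
$$\|F\|_\kappa^2=\min\Big\{\|g\|_{\mathcal A}^2+\sum_n\|u_n\|_{\mathcal H}^2:\ F(\cdot,\cdot,n)=g+u_n\text{ for all }n\Big\}.$$
*Moreover, $\|u\|^2_{\mathcal H}\asymp\sum_b\|u(\cdot,b)\|^2_{H^\sigma(\Omega)}$, and $\|g\|_{C^j(\Omega)}\le C_j\|g\|_{\mathcal A}$ for every $j$.*

*Proof.* Let $t=\langle z,z'\rangle/(|z||z'|)$, $k_i(t)=\kappa((t+i)/3)$ and $q=k_2-2k_1+k_0$. The kernel equals
$$\big[k_0+\mathbb I_{b=b'}(k_1-k_0)\big]+\mathbb I_{n=n'}\big[(k_1-k_0)+\mathbb I_{b=b'}\,q\big].$$
The Taylor coefficients of $\kappa$ are nonnegative, and infinitely many are positive. So every derivative of $\kappa$ is increasing and strictly convex on $[0,1)$. It follows that $k_0$ and $k_1-k_0$ have nonnegative Taylor coefficients in $t$, and that $q$ has positive ones. Both brackets are therefore positive semidefinite kernels. Let $\mathcal A$ and $\mathcal H$ be their spaces. The norm formula is Fact 1 of Appendix E. The first bracket is analytic for $|t|<2$, so Fact 2 gives the $C^j$ bounds.

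The function $e^{-\sqrt{2-2t}}$ also has positive coefficients, because the nonconstant coefficients of $-\sqrt{1-t}$ are positive. This function and $q$ are singular in the closed unit disc only at $t=1$. There, each has the form $A(t)-B(t)\sqrt{1-t}$ with $A,B$ analytic and $B(1)>0$. By Fact 3, the $j$-th coefficients of both are $\asymp(1+j)^{-3/2}$. The coefficients of $k_1-k_0$ decay exponentially.

Hence the second bracket is bounded above and below, in the positive semidefinite order, by constant multiples of $\mathbb I_{b=b'}e^{-\sqrt{2-2t}}$. For each label, this is the Laplace kernel on the unit sphere of the $(d+1)$-dimensional space of balanced matrices. The map $z\mapsto z/|z|$ is a diffeomorphism of $\mathbb V$ onto an open hemisphere. Facts 1 and 4 complete the proof. □

## C CHARACTERIZATION OF THE BAYES PREDICTOR

### C.1 Concentration and Library Geometry

**Lemma C.1.** *For $\theta\in\Theta$ and $r>0$, $P_\theta(|z-\zeta(\theta)|>r)\le Ce^{-cnr^2}$. Each label has probability at least $c$.*

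*Proof.* Let $N_i=\sum_jN_{ij}$ and $\hat\pi_i=N_i/n$. Each $M_{ij}=N_{ij}-N_i\theta_{ij}$ is a martingale with bounded increments. Since $\sum_iN_{ij}=N_j+O(1)$, we have $|\hat\pi\theta-\hat\pi|\lesssim(1+|M|)/n$. The matrix $\theta$ contracts zero-sum row vectors in the $1$-norm by the factor $1-S\eta$. So the same bound holds for $|\hat\pi-\pi|$, and then for $|N/n-\zeta(\theta)|$. Projection onto balanced matrices does not increase this distance, and Azuma's inequality gives the tail bound. Each label has probability at least $\eta\min_i\mu_i$. □

Let $J$ be the index of the task that generates a training prompt. The function $F^\circ$ is Lipschitz and $F^\circ(z_J,b)=\mathrm{lg}\,\theta^J_{s_n}$. Jensen's inequality therefore gives
$$\mathrm{KL}(f_K^*\|f^\circ)\le\mathbb E\big[\mathrm{KL}(\theta^J_{s_n}\|f^\circ)\mid s\big]\lesssim\mathbb E\big[|z-z_J|^2\mid s\big],\qquad\text{so}\quad\epsilon_n(F^\circ)\lesssim1/n. \tag{3}$$

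**Lemma C.2.** *For $y\in Z$ and $0<h\le1$, the ball $B(y,h)$ contains at least $c(h/\delta)^d$ library points with probability at least $1-C(\delta/h)^d$.*

*Proof.* We may assume that $h/\delta$ is large. The set $B(y,h/2)\cap Z$ contains $\asymp(h/\delta)^d$ disjoint cubes of side $\delta$. Each contains a draw with probability at least $c$, and these events are negatively correlated. By Chebyshev's inequality, a constant fraction of the cubes is occupied with the stated probability. Every draw is within $C\delta$ of a kept point, and each kept point accounts for $O(1)$ cubes. □

### C.2 Proof of Theorem 3.2

**Lemma C.3.** *The coverage ratio $R_K=\rho_{\rm unif}(s)/\rho_K(s)$ satisfies $(\log R_K)_+=O_P(1+x)$.*

*Proof.* For fixed $M$,
$$\mathbb E\Big[\frac{\rho_{\rm unif}(s)}{P_\theta(s)}\,\mathbb I\{|z-\zeta(\theta)|\le Mn^{-1/2}\}\Big]=\sum_s\rho_{\rm unif}(s)\,\mathrm{Unif}\{\theta:|z-\zeta(\theta)|\le Mn^{-1/2}\}\lesssim M^dn^{-d/2}.$$
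With Lemma C.1, this gives $\rho_{\rm unif}(s)/P_\theta(s)=O_P(n^{-d/2})$.

Let $I$ index the library points within distance $h=\max(M\delta,n^{-1/2})$ of $\zeta(\theta)$. By Lemma C.2, $|I|/K\ge cn^{-d/2}$ with probability $1-O(M^{-d})$. On that event, Jensen's inequality gives
$$\frac{\rho_K(s)}{P_\theta(s)}\ge cn^{-d/2}\exp\Big(-\frac1{|I|}\sum_{k\in I}\log\frac{P_\theta(s)}{P_{\theta^k}(s)}\Big).$$
Given $\theta$ and the library, the positive part of each logarithm has mean at most $\mathrm{KL}(P_\theta\|P_{\theta^k})+1\lesssim1+M^2x$. Markov's inequality finishes the proof. □

*Proof of Theorem 3.2.* By Lemma C.3, $R_K\le\sqrt{\beta'}$ with probability $1-o(1)$. Given the library and $f$, Pinsker's inequality gives
$$\mathbb E_{\rho_{\rm unif}}\big[|f-f_K^*|^2\,\mathbb I\{R_K\le\sqrt{\beta'}\}\big]\le2\sqrt{\beta'}\,\epsilon_n(f)=o_P(\delta^2).\qquad\square$$

### C.3 Proof of Lemma 3.1

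(i) The posterior mean minimizes mean squared error, and $\mathbb E|f^\circ-\theta_{s_n}|^2\lesssim1/n$ by Lemma C.1.

(ii) Here $|z-\zeta(\theta)|=o_P(\delta)$. Put $D_k=D(z,\theta^k)$. By (1) and Lemma C.2, the library minimum $D_{\min}$ is at most $M\delta^2$ with probability arbitrarily close to one, for a large constant $M$.

On $\{D\le2M\delta^2\}$, the function $D(z,\cdot)$ equals a uniformly positive definite quadratic form up to $O_M(\delta^3)$. Fix $t\in(0,1)$. By the volume of an ellipsoidal shell, the expected number of pairs of draws in this set with $|D_k-D_l|\le t\delta^2$ is $O_M(t+\delta)$.

For small $t$, we may therefore assume that every other library task satisfies $D_l-D_{\min}\ge t\delta^2$. Then $D_l-D_{\min}\ge c'D_l$ with $c'=t/(M+t)$. Since $x\to\infty$, the minimizer of $D$ is eventually the most likely task, and
$$|f_K^*-f_{\rm ret}|\lesssim\sum_{l=1}^K\sqrt{D_l}\,e^{-c'nD_l}.$$
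Given the prompt, the sum has mean $O_{M,t}(Kn^{-(d+1)/2})=O_{M,t}(\delta x^{-(d+1)/2})=o(\delta)$.

The retrieved task lies within $O_M(\delta)$ of $\theta$. The expected number of draws in that ball having some row within $t\delta$ of the same row of $\theta$ is $O_M(t)$. Hence $|f_{\rm ret}-\theta_{s_n}|\asymp_P\delta$, and (i) gives the second claim.

(iii) Put $w(\theta')=P_{\theta'}(s)/\rho_{\rm unif}(s)$. By (1) and Lemma C.1, $\sup w=O_P(n^{d/2})$. We have
$$f_K^*-f^*_{\rm unif}=R_K\cdot\frac1K\sum_kw(\theta^k)\big(\theta^k_{s_n}-f^*_{\rm unif}\big).$$
Given $s$, the summands are independent and centered. Their second moment is at most $\sup w$ times the posterior variance of $\theta_{s_n}$, and that variance has mean $O(1/n)$. Since $R_K=O_P(1)$, the difference is $O_P(K^{-1/2}n^{(d-2)/4})=O_P(\delta x^{(d-2)/4})$. □

## D PROOFS IN SECTION 3.3

We first bound the cost of fitting Bayes at a single length. We then show that joint training nearly attains this cost at each length. Finally, we show that a small cost forces learning. We repeatedly use
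$$(1+\beta)\Lambda=\Lambda+\delta^{d+1}\le2K^{-a}\delta^2. \tag{4}$$

### D.1 The Cost of Fitting Bayes at One Length

Define
$$V_n=\min_{u\in\mathcal H}\big\{\epsilon_n(u)+\Lambda\|u\|_{\mathcal H}^2\big\},\qquad y_n=(1+\beta)V_n/\delta^2 .$$

**Proposition D.1.** *With expectations taken over the library:*

*(a) At every length, $\mathbb Ey_n\lesssim K^{-a}+x^{-1}+(\log K)^{d+3}x^{-1/2}$.*

*(b) If $\beta\ge1$, then $\mathbb Ey_n\lesssim\ell^{d+2}$.*

*(c) If $x\ge Cx_*$, then $\mathbb Ey_n\lesssim K^{-a}+(x_*/x)^{1/2}$.*

*Proof.* If $\beta<1$, take $u=F^\circ$. Then (3) and (4) give $y_n\lesssim K^{-a}+1/x$, which suffices. Assume now that $\beta\ge1$. For a large constant $A$, set
$$L=A\log(3+\beta+1/x),\qquad r=\sqrt{L/n},\qquad p=\min\{1,(r/\delta)^d\},\qquad\nu=d/2+1 .$$
Note that $L\lesssim\log K$, that $r\to0$, and that $\nu$ is an integer exceeding $\sigma$.

*Step 1: the comparator.* For any $z\in Z'$ and label $b$, formula (1) defines posterior weights $\alpha_k(z,b)$ on the library. Let $G=\mathrm{lg}\sum_k\alpha_k\theta^k_{s_n}$. On actual prompts, $G=\mathrm{lg}f_K^*$.

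Mollify the indicator of $\bigcup_kB(z_k,2r)$ at scale $r$. This gives $\chi\in[0,1]$ that equals one on $\bigcup_kB(z_k,r)$, vanishes off $\bigcup_kB(z_k,3r)$, and satisfies $|\partial^j\chi|\lesssim r^{-j}$. Put
$$u=F^\circ+\chi(G-F^\circ).$$
Cross-entropy is convex in the logits. Hence (3) and Lemma C.1 give
$$\epsilon_n(u)\le\mathbb E\big[(1-\chi)\mathrm{KL}(f_K^*\|f^\circ)\big]\lesssim\mathbb E\big[|z-z_J|^2\,\mathbb I\{|z-z_J|>r\}\big]\lesssim e^{-cL}/n. \tag{5}$$

*Step 2: derivatives.* Fix $z$ with $|z-z_k|\le3r$ for some library index $k$. By (1), there is $C_1\ge3$ such that $\alpha_l\le\alpha_l/\alpha_k\lesssim e^{-2cn|z-z_l|^2}$ whenever $|z-z_l|>C_1r$. Define
$$X=\#\{l:|z-z_l|\le C_1r\},\qquad Y=\sum_{l:\,|z-z_l|>C_1r}e^{-cn|z-z_l|^2},\qquad\Xi=\mathbb I\{X\ge2\}+Y,$$
and let $m_j=\sum_l\alpha_l|\theta^l-\theta^k|^j$. Splitting into near and far tasks, and using $t^{2j}e^{-cnt^2}\lesssim n^{-j}\le r^{2j}$, we obtain
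$$m_j^2\le m_{2j}\lesssim r^{2j}\,\Xi\qquad(1\le j\le\nu+1).$$

The weights form an exponential family in $nz$ with statistic $\log\theta^l$. So for $j\ge1$, a derivative of order $j$ of $\sum_l\alpha_l\theta^l_{s_n}$ equals $n^j$ times a joint cumulant of order $j+1$ of entries of $\theta^l$ and $\log\theta^l$. Such cumulants are invariant under shifts. Centering at $\theta^k$ and applying Hölder's inequality bounds them by $Cm_{j+1}$.

We also have $m_im_j\le m_{i+j}$ and $m_{j+1}\lesssim m_j$. The chain rule therefore gives $|\partial^jG|\lesssim n^jm_{j+1}$, so that
$$|\partial^jG|^2\lesssim r^{2-2j}L^{2j}\,\Xi\quad(1\le j\le\nu),\qquad|G-\mathrm{lg}\,\theta^k_{s_n}|^2\lesssim r^2\,\Xi.$$
The derivatives of $F^\circ$ are bounded, and $|F^\circ-\mathrm{lg}\,\theta^k_{s_n}|\lesssim r$. By Leibniz's rule, at every $z$ and for $0\le j\le\nu$,
$$|\partial^j(u-F^\circ)|^2\lesssim r^{2-2j}\,\mathbb I\{X\ge1\}\,(1+L^{d+2}\Xi).$$
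The Fourier inequality $(1+|\omega|^2)^\sigma\lesssim r^{-2\sigma}(1+|r\omega|^{2\nu})$ now yields
$$\|u-F^\circ\|_{\mathcal H}^2\lesssim r^{1-d}\int_{Z'}\mathbb I\{X\ge1\}(1+L^{d+2}\Xi)\,dz. \tag{6}$$

*Step 3: averaging over the library.* For upper bounds, we may compute $X$ and $Y$ from all $K$ draws. Then
$$\mathbb P(X\ge1)\lesssim p,\qquad\mathbb P(X\ge2)\lesssim p^2,\qquad\mathbb EY\lesssim x^{-d/2}e^{-cL}.$$
No draw contributes to both $X$ and $Y$, so $\mathbb E[XY]\le\mathbb EX\,\mathbb EY$. Consequently $\mathbb E[\mathbb I\{X\ge1\}Y]\lesssim p\,\mathbb EY$.

The constants in the exponents do not depend on $A$. Choose $A$ so large that $L^{d+2}\mathbb EY\lesssim1$ and $\beta e^{-cL}/x\le\min(1,1/x)$. Combining (5) and (6) with $(r/\delta)^{1-d}p\le\min(r/\delta,\delta/r)$ gives
$$\mathbb Ey_n\lesssim K^{-a}+\min(1,1/x)+\min\big(\sqrt{L/x},\sqrt{x/L}\big)\,\big(1+L^{d+2}p\big). \tag{7}$$
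For the deduplicated library with $r\le c\delta$, the event $X\ge2$ is impossible, and the term $L^{d+2}p$ can be dropped.

Claim (a) follows from $L\lesssim\log K$. For (b), use $L\asymp\ell$ when $x\ge1$, and $L^{d+2}\sqrt x\lesssim\ell^{d+2}$ when $x\le1$. Claim (c) is immediate for the deduplicated library. For the independent library, the remaining term is at most a constant times
$$\ell^{d+2}(\ell/x)^{(d+1)/2}=\ell^{(1-d)/2}(\ell^4/x)^{(d+1)/2}\le(\ell^4/x)^{1/2}.\qquad\square$$

### D.2 Joint Training Across Lengths

Let $\hat g$ and $(\hat u_n)$ be the optimal decomposition of $\hat F$ in Lemma B.2. Subtracting coordinate means preserves the loss and does not increase any norm. By uniqueness, all of these functions have zero coordinate sum.

Put $e(s)=|\hat f(s)-f^\circ(s)|$. Pinsker's inequality and (3) give the first statement below. The second holds because $f^\circ$ is bounded away from zero:
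$$\mathbb E_{\rho_K}e^2\lesssim\epsilon_n(\hat F)+1/n,\qquad|\hat F-F^\circ|\lesssim e\quad\text{whenever }e\le c_0. \tag{8}$$

**Proposition D.2.** *With probability $1-o(1)$, for every $n\in[\hat T,T)$ there is $\tilde F_n\in\mathcal H$ that equals $\hat F(\cdot,\cdot,n)$ on $Z$ and satisfies*
$$\epsilon_n(\hat F)+\Lambda\|\tilde F_n\|_{\mathcal H}^2\lesssim\frac{\delta^2}{1+\beta}\big(y_n+K^{-a/8}\big).$$

*Proof.* The objective (2) only controls the sum over lengths. We show that the shared part $\hat g$ is cheap to cancel at any single length.

*Step 1: a global bound.* Average Proposition D.1(a) over $n$ and use $T\delta^2\ge K^a$. By Markov's inequality, the average of the $y_n$ is at most $K^{-a/4}$ with probability $1-o(1)$. Put
$$U^2=\frac{K^{-a/4}\delta^2}{(1+\beta)\Lambda},\qquad h=K^{-a/(8d+16)}.$$
By (4), $1\le U\le K^{O(1)}$ for large $K$. In (2), compare $\hat F$ with the function given by $g=0$ and the minimizers that define the $V_n$. This gives
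$$\Lambda\|\hat g\|_{\mathcal A}^2+\sum_n\big(\epsilon_n(\hat F)+\Lambda\|\hat u_n\|^2_{\mathcal H}\big)\le(T-\hat T)\Lambda U^2 .$$
Hence $\|\hat g\|_{\mathcal A}\le\sqrt T\,U$. Moreover, some length $n'\ge T/2$ satisfies $\epsilon_{n'}(\hat F)\lesssim K^{-a/4}$ and $\sup|\hat u_{n'}|\lesssim\|\hat u_{n'}\|_{\mathcal H}\lesssim U$.

*Step 2: $\hat g$ is $O(U)$ on a dense set.* Fix a small constant $\vartheta$, and take a $\vartheta h$-net of $Z$ with $O(h^{-d})$ points. By Lemma C.2, with probability $1-O(h^{-2d}/K)=1-o(1)$, every net point has $\gtrsim Kh^d$ library points within distance $\vartheta h$.

Fix a net point and a label. By Lemma C.1, the prompts of length $n'$ that have this label and lie within $2\vartheta h$ of the net point have $\rho_K$-mass $\gtrsim h^d\ge K^{-a/8}$. At this length, $\mathbb E_{\rho_K}e^2\lesssim K^{-a/4}$. So one of these prompts has $e\le c_0$. At that prompt, (8) gives $|\hat g|\le|\hat F|+|\hat u_{n'}|\lesssim U$.

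Thus, for each label, every point of $Z$ is within $3\vartheta h$ of a point at which $|\hat g|\lesssim U$.

*Step 3: derivatives of $\hat g$.* Choose a constant integer $q>\nu$ with $h^q\sqrt T\le1$. For $y\in Z$, let $\mathsf P$ be the Taylor polynomial of $\hat g(\cdot,b)$ at $y$ of degree $q-1$. By Lemma B.2,
$$|\partial^j(\hat g-\mathsf P)|\lesssim h^{q-j}\sqrt T\,U\le Uh^{-j}\qquad\text{on }B(y,2h),\quad j\le\nu .$$
Let $B'\subset B(y,h)\cap Z$ be a ball of radius $ch$. Equivalence of norms on polynomials gives $|\partial^j\mathsf P|\lesssim h^{-j}\sup_{B'}|\mathsf P|$ on $B(y,2h)$. Step 2 then gives
$$\sup_{B'}|\mathsf P|\le CU+C\vartheta\sup_{B'}|\mathsf P| .$$
We take $\vartheta$ small in terms of $q$, so that $\sup_{B'}|\mathsf P|\lesssim U$. Hence $|\partial^j\hat g|\lesssim Uh^{-j}$ within distance $h$ of $Z$.

Let $\psi\in[0,1]$ equal one within $h/3$ of $Z$, vanish beyond distance $h$, and satisfy $|\partial^j\psi|\lesssim h^{-j}$. Then
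$$\Lambda\|\psi\hat g\|_{\mathcal H}^2\lesssim\Lambda U^2h^{-2\nu}=K^{-a/8}\delta^2/(1+\beta). \tag{9}$$

*Step 4: comparison at one length.* Let $u$ attain $V_n$. Replace $\hat u_n$ by $u-\psi\hat g$ and leave all other components unchanged. The logits at length $n$ become $u+(1-\psi)\hat g$. Cross-entropy is Lipschitz in the logits, so by Lemma C.1 their excess risk is at most $\epsilon_n(u)+C\sqrt T\,Ue^{-cnh^2}$.

The last term is smaller than every negative power of $K$, because $nh^2\ge K^{a/2}$. Optimality of the decomposition and (9) give
$$\epsilon_n(\hat F)+\Lambda\|\hat u_n\|^2_{\mathcal H}\le2V_n+CK^{-a/8}\delta^2/(1+\beta).$$
Take $\tilde F_n=\hat u_n+\psi\hat g$ and apply (9) once more. □

### D.3 A Small Cost Forces Learning

**Lemma D.3.** *If $x\to\infty$ and $\epsilon_n(\hat F)=o_P(1)$, then on the test prompt*
$$|\hat f-f^\circ|^2=O_P\Big(\epsilon_n(\hat F)+1/n+\delta^{d+1}\big(1+\|\tilde F_n\|^2_{\mathcal H}\big)\Big).$$

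*Proof.* Put $\bar\epsilon=\epsilon_n(\hat F)+1/n$ and $E=\tilde F_n-F^\circ$. For each library task $k$ and label $b$, consider the prompts with label $b$ and $|z-z_k|\le\delta$. By Lemma C.1, they have $P_{\theta^k}$-mass at least $c$. Select one that minimizes $e$, and call the minimum $e_{k,b}$. By (8),
$$\sum_{k,b}e_{k,b}^2\lesssim K\bar\epsilon. \tag{10}$$

Fix a large $M$ and tile $\mathbb V$ by cubes of side $M\delta$. Integrating Lemma C.1 over the test task shows that $\mathbb P(z\in Q)\lesssim(M\delta)^d$ for each cube $Q$. Divide each cube into subcubes of side $\vartheta_0M\delta$, with $\vartheta_0$ as in Lemma E.1. Call $Q$ *good* if the following hold:

1. $Q\subset Z$.
2. Each subcube has a library point within $\vartheta_0M\delta/4$ of its center.
3. Every library point in $Q$ has $\max_be_{k,b}\le c_0$.

Consider the cube that contains the test prompt. It violates condition 1 with probability $o(1)$. It satisfies condition 1 and violates condition 2 with probability $O(M^{-d})$, by Lemma C.2 and the independence of the prompt and the library. By (10), at most $O(K\bar\epsilon)$ cubes violate condition 3, and their total conditional probability is $O(M^d\bar\epsilon)=o_P(1)$.

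Take $M>4/\vartheta_0$. In a good cube, the selected prompts of each label then meet every subcube. Lemma E.1 and (8) give
$$\sup_Q|E(\cdot,b)|^2\lesssim\sum_{k:\,z_k\in Q}e_{k,b}^2+M\delta\,|E(\cdot,b)|_{\sigma,Q}^2 .$$
Multiply by $\mathbb P(z\in Q)$ and sum over good cubes and labels. Given the library, we obtain
$$\mathbb E\big[|E|^2\,\mathbb I\{z\text{ lies in a good cube}\}\big]\lesssim M^d\bar\epsilon+(M\delta)^{d+1}\|E\|_{\mathcal H}^2 .$$
On good cubes, $|\hat f-f^\circ|\lesssim|E|$. Apply Markov's inequality, and note that $M$ can be taken arbitrarily large. □

### D.4 Proof of Theorem 3.3

By Lemma B.1, replacing $f_{\rm SGD}$ with $\hat f$ changes predictions and excess risks by $O_P(\lambda/K)$. By (4), this is $O_P\big(K^{-1}\delta^2/(1+\beta)\big)$, which is negligible in all the claims. We therefore work with $\hat f$.

(i) Propositions D.1(b) and D.2 give $\epsilon_n(\hat F)=O_P(\delta^2\ell^{d+2}/\beta)$. Apply Theorem 3.2 with $\beta'=\sqrt\beta$.

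(ii) Put $\tau=(x_*/x)^{1/2}+K^{-a/8}$, which tends to zero. Propositions D.1(c) and D.2 give
$$\epsilon_n(\hat F)+\Lambda\|\tilde F_n\|^2_{\mathcal H}=O_P\big(\tau\delta^2/(1+\beta)\big). \tag{11}$$
Since $\delta^{d+1}=\beta\Lambda$, it follows that $\delta^{d+1}\|\tilde F_n\|^2_{\mathcal H}=O_P(\tau\delta^2)$. Also $1/n+\delta^{d+1}\lesssim\tau\delta^2$. Lemma D.3 now gives $|\hat f-f^\circ|=O_P(\delta\sqrt\tau)$.

Both $f^\circ$ and $f^*_{\rm unif}$ are within $O_P(n^{-1/2})$ of $\theta_{s_n}$, which proves the first bound. The second follows from Lemma 3.1(ii).

(iii) If $x\le\beta$, then (11) gives $n\,\epsilon_n(\hat F)=O_P\big(\tau x/(1+\beta)\big)=o_P(1)$. □

## E AUXILIARY RESULTS

**Fact 1** (Aronszajn, 1950). The squared RKHS norm for a sum of kernels is the least sum of squared norms over all decompositions. If $C k'-k$ is positive semidefinite, then $\|u\|_{k'}^2\le C\|u\|_k^2$. Restricting a kernel to a subset gives the space of restrictions, with the norm of the smallest extension.

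**Fact 2** (Steinwart & Christmann, 2008, Corollary 4.36). If a kernel is smooth on an open set, then on each compact subset its RKHS norm dominates every $C^j$ norm up to a constant.

**Fact 3** (Darboux; Flajolet & Sedgewick, 2009, Chapter VI). Suppose that a function is analytic at every point of the closed unit disc except $1$. Suppose that near $1$ it equals $A(t)-B(t)\sqrt{1-t}$, with $A,B$ analytic and $B(1)\ne0$. Then its $j$-th Taylor coefficient is asymptotic to $B(1)j^{-3/2}/(2\sqrt\pi)$.

**Fact 4.** The function $e^{-|y|}$ on $\mathbb R^{d+1}$ has Fourier transform proportional to $(1+|\omega|^2)^{-(d+2)/2}$. Hence the RKHS of the Laplace kernel $e^{-|y-y'|}$ is $H^{(d+2)/2}(\mathbb R^{d+1})$. By the Sobolev trace theorem, its restriction to the unit sphere is $H^{(d+1)/2}$, with equivalent norms.

Since $d$ is even, the seminorm of order $\sigma=d/2+1/2$ on a cube $Q$ is given by
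$$|u|_{\sigma,Q}^2=\sum_{|\alpha|=d/2}\iint_{Q\times Q}\frac{|\partial^\alpha u(y)-\partial^\alpha u(y')|^2}{|y-y'|^{d+1}}\,dy\,dy'.$$
Over disjoint cubes in $\Omega$, these quantities sum to at most $C\|u\|^2_{H^\sigma(\Omega)}$.

**Lemma E.1.** *There is $\vartheta_0>0$, the reciprocal of an integer, with the following property. If $Q$ has side $w$ and $\mathcal Y\subset Q$ meets every subcube in its subdivision of side $\vartheta_0w$, then*
$$\sup_Q|u|\lesssim\sup_{\mathcal Y}|u|+w^{1/2}|u|_{\sigma,Q}.$$

*Proof.* By scaling, take $w=1$. The fractional Bramble–Hilbert lemma (Dupont & Scott, 1980) gives a polynomial $\mathsf P$ of degree at most $d/2$ with $\|u-\mathsf P\|_{H^\sigma(Q)}\lesssim|u|_{\sigma,Q}$. Since $\sigma>d/2$, the same bound holds for $\sup_Q|u-\mathsf P|$. Equivalence of norms gives $\sup_Q|\nabla\mathsf P|\lesssim\sup_Q|\mathsf P|$. Hence $\sup_Q|\mathsf P|\le2\sup_{\mathcal Y}|\mathsf P|$ for small $\vartheta_0$, and the triangle inequality completes the proof. □
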